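\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Rates for Federated Learning\\ with Flexible Device Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A device in federated learning may finish only part of its work in a round, or none of it. This paper determines what such behavior costs when the objectives are smooth and $\mu$-strongly convex and the data is arbitrarily non-IID. Suppose device $k$ holds a fraction $p_k\le 1/2$ of the data, is active with probability $q_k$, and computes on average $m_k$ stochastic gradients of variance $\sigma_k^2$ per round. For independent devices, condition number $\kappa\ge9$, initial gap $\Delta$ and small $\epsilon$, the minimax number of rounds needed to reach mean squared error $\epsilon$ is, up to absolute constants,
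\[
\Big(\sqrt\kappa+\max_k\frac{1+\sqrt{\kappa p_k}}{q_k}\Big)\log\frac{\Delta}{\mu\epsilon}+\frac1{\mu^2\epsilon}\sum_k\frac{p_k^2\sigma_k^2}{m_k}.
\]
The upper bound comes from an accelerated aggregation scheme that never waits for a device. The lower bound holds for each participation law and for all randomized algorithms. We also give schemes for unknown and for correlated participation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Federated learning trains one model on data that remains spread over many devices \citep{mcmahan}. Training proceeds in rounds. In each round a coordinator sends out model parameters, the devices compute on their own data, and the coordinator aggregates what comes back. When the devices are phones or sensors, the coordinator has little control over how much comes back.

\citet{ruan} model this by letting device $k$ complete a random number $s_\tau^k\in\{0,\dots,E\}$ of stochastic gradient computations in round $\tau$. The device is \emph{inactive} if $s_\tau^k=0$ and \emph{incomplete} if $0<s_\tau^k<E$. Their main theorem bounds the squared error of \emph{FedAvg} with general aggregation coefficients after $T$ rounds by $O((1+M_T)/T)$, where $M_T$ counts the rounds whose aggregation is biased. The hidden constant depends on a uniform bound on the gradients and on how far the data is from IID. The bound decays no faster than $1/T$ even with exact gradients, and it does not tend to zero if a constant fraction of the rounds is biased.

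Later work has removed these drawbacks separately. Some methods have a sharp noise term, some converge linearly under unknown participation, and some are accelerated when the coordinator can sample devices or collect full gradients. To our knowledge, the best achievable rate under a given heterogeneous participation law has remained unknown. We show that it is governed by two numbers,
\begin{equation}\label{eq:KV}
K=\sqrt\kappa+\max_k\frac{1+\sqrt{\kappa p_k}}{q_k},\qquad V_*=\sum_k\frac{p_k^2\sigma_k^2}{m_k},
\end{equation}
where $q_k=\Prb(s_\tau^k\ge1)$ and $m_k=\E s_\tau^k$. The result has three components.

\begin{itemize}
\item \textbf{Acceleration without waiting.} Each device is queried at its own extrapolated point, and incomplete work is credited in proportion to its size. The resulting bound (Theorem~\ref{thm:upper}) is an accelerated exponential term plus a noise term. It involves no gradient bound and no measure of data heterogeneity.
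\item \textbf{A lower bound for each participation law.} No algorithm improves on $K$ or $V_*$, however it uses local steps and even if it knows the participation schedule in advance (Theorem~\ref{thm:lower}). For independent or negatively dependent devices, this gives the minimax rate (Corollary~\ref{cor:minimax}).
\item \textbf{Adapting to unknown participation.} For independent devices, $K$ is attained with no knowledge of the $q_k$. For arbitrarily correlated devices, $V_*$ and a $\sqrt\kappa$ dependence are attained with no knowledge of the law (Corollary~\ref{cor:schemes}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:analysis} states the general upper and lower bounds, Section~\ref{sec:main} derives the optimal rates from them, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{app}.

\section{Related Works}\label{sec:related}

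A common remedy for inactivity is to store the last update of each device. \emph{MIFA} \citep{gu} does so under general availability patterns. For equal weights and devices that complete either all or none of their work, its leading term agrees with $V_*$ up to logarithms, and \citet{gu} prove a corresponding lower bound. Its remaining terms, however, decay as $T^{-2}$ and depend on the data heterogeneity. \emph{FedVARP} \citep{fedvarp} and \emph{FedStale} \citep{rodio} use the \emph{SAGA} estimator \citep{saga}, as we do. \citet{wangji} estimate aggregation weights from the intervals between participations, and \citet{xiang} treat non-stationary availability. \emph{FOCUS} \citep{ying} converges linearly under unknown probabilities. None of these works gives an accelerated rate.

Accelerated rates are known when the coordinator samples the devices. If a fraction $q$ is drawn uniformly in each round, local training methods need $O((1/q+\sqrt{\kappa/q})\log(1/\epsilon))$ rounds with exact gradients \citep{tamuna,grudzien,dai}. \citet{grudzien} also cover known non-uniform samplings. Mini-batch \emph{Katyusha} \citep{katyusha} and \emph{L-Katyusha} with arbitrary sampling \citep{qian} can be faster, but they periodically need the gradients of all devices at one common point. \emph{L-Katyusha} is the closest earlier upper bound, and we compare with it in Section~\ref{ssec:compare}. Full gradients are avoided by \citet{lanzhou} and \citet{ssnm}, whose methods draw one component per iteration. Our update borrows the negative momentum of \emph{Katyusha} and the per-component anchors of \citet{ssnm}. What we add is a separate Nesterov sequence for each device, which lets many devices report at once and at different rates, and a fractional memory update for incomplete work.

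As for lower bounds, \citet{arjevani} and \citet{wps} treat full participation, and \citet{ws} treat finite sums in which the algorithm chooses the component. \citet{rodio} split the chain function of \citet{nesterov} between the most and the least active device to show that $\min_kq_k$ limits the decay of the gradient norm. We also split this chain, and we take from \citet{ws} the use of random directions and flat regions against randomized algorithms. These earlier bounds do not identify the joint dependence on $p_k$, $q_k$ and $\kappa$ in \eqref{eq:KV}.

\section{Convergence Analysis}\label{sec:analysis}

We describe the algorithm in Section~\ref{ssec:alg} and bound its error for general coefficients in Section~\ref{ssec:upper}. Section~\ref{ssec:lower} gives a lower bound that applies to every algorithm.

\subsection{Algorithm Description}\label{ssec:alg}

There are $N$ devices with objectives $F_k:\mathbb R^d\to\mathbb R$ and weights $p_k>0$ that sum to one. The goal is the minimizer $w^*$ of $F=\sum_kp_kF_k$, starting from a point $w_0$ with $F(w_0)-F(w^*)\le\Delta$. In round $\tau=0,1,\dots$, device $k$ can evaluate $s_\tau^k\in\{0,\dots,E\}$ stochastic gradients. We write $f_k=F_k-\frac\mu2\|\cdot\|^2$, where $\mu$ is the strong convexity constant.

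Each device is assigned a \emph{cap} $c_k\in[1,E]$ and a \emph{momentum weight} $\beta_k>0$. Its completed fraction in round $\tau$ and its aggregation coefficient are
\[
a_\tau^k=\min\{1,s_\tau^k/c_k\},\qquad \omega_\tau^k=r_\tau^ka_\tau^k.
\]
The \emph{gain} $r_\tau^k$ is meant to approximate $1/\pi_k$, where $\pi_k=\E a_\tau^k$. For example, $c_k=1$ gives $\pi_k=q_k$, and $c_k=E$ gives $\pi_k=m_k/E$.

Besides the global model $w_\tau$, the coordinator keeps three vectors per device: a momentum point $u_\tau^k$, an anchor $y_\tau^k$, and a stored gradient $h_\tau^k$. Initially $u_0^k=y_0^k=w_0$, and $h_0^k$ is an estimate of $\nabla f_k(w_0)$. Round $\tau$ uses a learning rate $\eta_\tau$ and has three steps.

\begin{itemize}
\item Synchronization: device $k$ is sent the point
\begin{equation}\label{eq:x}
x_\tau^k=\frac{2\eta_\tau w_\tau+(1-\eta_\tau)u_\tau^k+(\beta_k-\eta_\tau)y_\tau^k}{1+\beta_k}.
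\end{equation}
\item Local computation: an active device averages $s_\tau^k$ stochastic gradients of $F_k$ at $x_\tau^k$, subtracts $\mu x_\tau^k$, and returns the result $g_\tau^k$.
\item Aggregation: the coordinator sets, for all $k$,
\begin{align}
w_{\tau+1}&=(1-\eta_\tau)w_\tau-\frac{\eta_\tau}{\mu}\sum_kp_k\big[h_\tau^k+\omega_\tau^k(g_\tau^k-h_\tau^k)\big],\label{eq:w}\\
u_{\tau+1}^k&=x_\tau^k+2\eta_\tau(w_{\tau+1}-w_\tau),\label{eq:u}\\
(y_{\tau+1}^k,h_{\tau+1}^k)&=(1-a_\tau^k)\,(y_\tau^k,h_\tau^k)+a_\tau^k\,(x_\tau^k,g_\tau^k).\label{eq:y}
\end{align}
\end{itemize}

An inactive device has $a_\tau^k=\omega_\tau^k=0$, so nothing is needed from it. An active device receives one vector and returns one, as in \emph{FedAvg}. Unlike in \emph{FedAvg}, it evaluates all its gradients at the same point, and the coordinator uses $O(Nd)$ memory and arithmetic per round.

\subsection{General Convergence Bound}\label{ssec:upper}

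The first three assumptions describe the problem. They are those of \citet{ruan} for a static participation law, without the bound on the gradients. The fourth concerns the parameters of the algorithm and will be verified for each scheme in Section~\ref{sec:main}.

\begin{assumption}\label{as:f}
Every $F_k$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.
\end{assumption}
\begin{assumption}\label{as:noise}
Every stochastic gradient uses a fresh independent sample. At device $k$ it is unbiased and has variance at most $\sigma_k^2$.
\end{assumption}
\begin{assumption}\label{as:s}
The vectors $s_\tau=(s_\tau^1,\dots,s_\tau^N)$ are i.i.d.\ over rounds and independent of the samples, and $q_k>0$ for all $k$. The devices may be correlated within a round.
\end{assumption}
\begin{assumption}\label{as:par}
We have $\beta_k\le\pi_k$ and $\E(r_\tau^k)^2\le4/\pi_k^2$. The gain vectors $r_\tau$ are i.i.d. The gains, the vector $h_0$, the participation and the samples are mutually independent. The initial errors $\bar\xi_0^k=h_0^k-\nabla f_k(w_0)$ are square integrable and satisfy $\E\ip{\bar\xi_0^j}{\bar\xi_0^k}=0$ for $j\ne k$.
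\end{assumption}

We drop the index $\tau$ in expectations that do not depend on it, and we read $0/0$ as $0$. Let $\delta_k=\E\omega^k-1$ be the bias of the $k$th coefficient, and fix numbers
\[
\nu_k\ge\max\Big\{\E\|\bar\xi_0^k\|^2,\ \frac{\sigma_k^2}{\pi_k}\,\E\frac{(a^k)^2}{s^k}\Big\}.
\]
Let $\Lambda$ be the largest eigenvalue of the matrix $\Sigma_{jk}=\sqrt{p_jp_k/(\beta_j\beta_k)}\,\Cov(\omega^j,\omega^k)$, and put
\[
V=\sum_k\frac{p_k^2\nu_k}{\pi_k},\qquad \Lambda_b=\sum_k\frac{p_k\delta_k^2}{\beta_k},\qquad W=\sum_kp_k^2\delta_k^2\nu_k.
\]

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:f}--\ref{as:par} hold and let $T\ge1$. Choose $\eta_\tau=\big(\gamma+\frac12(\tau-\frac T2)_+\big)^{-1}$ with
\begin{equation}\label{eq:gamma}
\gamma\ge\max\Big\{2\sqrt\kappa,\ \max_k\frac2{\beta_k},\ 6\sqrt{\kappa\Lambda},\ 16\kappa\Lambda_b\Big\}.
\end{equation}
Then
\begin{equation}\label{eq:upper}
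\E\|w_T-w^*\|^2\le\frac{2(F(w_0)-F(w^*))}{\mu}\exp\Big(-\frac T{2\gamma}\Big)+\frac{192\,V}{\mu^2T}+\frac{2W}{\mu^2}.
\end{equation}
\end{theorem}

Unbiased coefficients give $\Lambda_b=W=0$, however often devices are inactive. Biased coefficients are also less harmful than in \citet{ruan}. There the residual error grows with the data heterogeneity. Here it is proportional to the gradient noise, so with exact gradients the bias only restricts the learning rate.

\subsection{Lower Bound for All Algorithms}\label{ssec:lower}

We allow an algorithm to be randomized and to know the whole participation sequence. In round $\tau$, device $k$ makes at most $s_\tau^k$ gradient queries. Each query may depend on the answers obtained by all devices in earlier rounds, and on the device's own earlier answers in the current round. The output $\hat w$ is any function of what has been observed. This class includes all methods based on local gradient steps.

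Fix $L,\mu,\Delta$, the $p_k$, the $\sigma_k$ and the participation law. The minimax error after $T\ge1$ rounds is
\[
\mathcal R(T)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E\|\hat w-w^*\|^2,
\]
where the instances live in $\mathbb R^d$, satisfy Assumptions~\ref{as:f} and~\ref{as:noise}, and have $F(w_0)-F(w^*)\le\Delta$. For a set $A$ of devices, let $p(A)=\sum_{k\in A}p_k$, and let $q(A)$ be the probability that some device of $A$ is active in a given round.

\begin{theorem}\label{thm:lower}
Let $\kappa>1$. For every participation law that satisfies Assumption~\ref{as:s}:
\begin{enumerate}
\item[(a)] $\mathcal R(T)\ge\min\{V_*/(8\mu^2T),\ \Delta/\mu\}$;
\item[(b)] $\mathcal R(T)\ge(2\Delta/\mu)(1-q_k)^T$ for every $k$;
\item[(c)] for every nonempty $A$ with $p(A)\le1/2$,
\[
\mathcal R(T)\ge\frac\Delta\mu\exp\left(-\big(2+4q(A)T\big)\sqrt{\frac{2}{(\kappa-1)\,p(A)}}\right).
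\]
\end{enumerate}
\end{theorem}

Parts (b) and (c) use exact gradients and do not depend on $E$. Extra local computation therefore cannot make up for inactivity. Part (c) says that, in the worst case, a set $A$ must be heard from about $\sqrt{\kappa p(A)}$ times for each constant-factor reduction of the error.

\section{Main Results}\label{sec:main}

We now choose the parameters in Theorem~\ref{thm:upper} and compare the outcome with Theorem~\ref{thm:lower}.

\subsection{Aggregation under Known and Unknown Participation}\label{ssec:schemes}

Fix a target $0<\epsilon\le\Delta/\mu$ and an integer $T$, and set
\[
\ell=\log\frac{36N\Delta}{\mu\epsilon},\qquad\gamma=\frac T{2\ell}.
\]
Each scheme below starts with a warm-up of fixed length, in which active devices evaluate gradients of $f_k$ at $w_0$. It then runs $T$ training rounds and returns $\hat w=w_T$. A scheme that \emph{aborts} returns $w_0$ instead. The total number of rounds is at most $5T$.

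\begin{itemize}
\item Scheme I (known $\pi_k$, any caps). The warm-up has $T$ rounds, and $h_0^k$ is the average of all gradients that device $k$ delivers in it. Abort if some device $k$ delivers fewer than $c_k$. Use $\beta_k=\pi_k$ and $r_\tau^k=1/\pi_k$.
\item Scheme II (unknown law, $c_k=1$). The warm-up has $4T$ rounds, and $h_0^k$ is the average from the first active round of device $k$. If its active warm-up rounds are $1\le t_1<t_2<\cdots$, record the gaps $t_1,\,t_2-t_1,\dots$. When the device is active for the $j$th time in training, use its $j$th gap as the gain. Abort if some device has no gap or runs out of gaps. Use $\beta_k=9(1+\sqrt{\kappa p_k})/\gamma$.
\item Scheme III (unknown law, any caps). Proceed as in Scheme I, but use $\beta_k=\hat\pi_k/2$ and $r_\tau^k=1/\hat\pi_k$, where $\hat\pi_k$ is the warm-up average of $a^k$. Project the output onto the ball of radius $\sqrt{2\Delta/\mu}$ around $w_0$.
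\end{itemize}

Using waiting times to estimate $1/q_k$ goes back to \citet{neu} and, in federated learning, to \citet{wangji}. Scheme II uses each gap only once, which keeps every round unbiased.

Call the devices \emph{negatively dependent} if $\Cov(\varphi(s^j),\psi(s^k))\le0$ for all $j\ne k$ and all nondecreasing $\varphi,\psi$. This covers independent devices. It also covers uniformly sampled cohorts of fixed size whose members complete independent amounts of work. For given caps, let
\[
V_c=\sum_k\frac{p_k^2\sigma_k^2}{\E\min\{s^k,c_k\}}.
\]

\begin{corollary}\label{cor:schemes}
Under Assumptions~\ref{as:f}--\ref{as:s}, each scheme in Table~\ref{tab} achieves $\E\|\hat w-w^*\|^2\le\epsilon$ whenever $T\ge\max\{48K'\ell,\ 400V'/(\mu^2\epsilon)\}$.
\end{corollary}

\begin{table}[h]
\centering
\caption{The quantities $K'$ and $V'$ in Corollary~\ref{cor:schemes}. Schemes II and III do not use the participation law.}\label{tab}
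\medskip
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llll}
\toprule
Scheme & Devices & $K'$ & $V'$\\
\midrule
I & negatively dependent & $\sqrt\kappa+\max_k\frac{1+\sqrt{\kappa p_k}}{\pi_k}$ & $V_c$\\
II & independent & $K$ & $\sum_k\frac{p_k^2\sigma_k^2}{q_k}\,\E\big[\frac1{s^k}\,\big|\,s^k\ge1\big]$\\
I, III & arbitrary & $\max_k\frac1{\pi_k}+\big(\kappa\sum_k\frac{p_k}{\pi_k^2}\big)^{1/2}$ & $V_c$\\
\bottomrule
\end{tabular}
\end{table}

In Scheme II, $V'=O(V_*)$ as soon as the nonzero values of each $s^k$ lie within a constant factor of one another. In particular, $V'=V_*$ if devices complete all or none of their work. Scheme III with $c_k=E$ has $V'=V_*$ for every law.

\subsection{The Optimal Number of Rounds}\label{ssec:minimax}

Let $T^*(\epsilon)$ be the least $T$ with $\mathcal R(T)\le\epsilon$. Small caps favor the optimization term and large caps favor the noise term. The trade-off is measured by
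\[
\chi=\max_k\frac{q_k\,\E(s^k)^2}{m_k^2},
\]
which is one plus the largest squared coefficient of variation of an active device's workload.

\begin{corollary}\label{cor:minimax}
Let Assumption~\ref{as:s} hold, and let $\kappa\ge9$, $\max_kp_k\le1/2$ and $\epsilon\le\Delta/(36N\mu)$. Put
\[
\ell_0=\log\frac\Delta{\mu\epsilon},\qquad\bar T=K\ell_0+\frac{V_*}{\mu^2\epsilon}.
\]
Then $T^*(\epsilon)\ge\bar T/72$. If the devices are negatively dependent, then for an absolute constant $C$,
\begin{equation}\label{eq:minimax}
T^*(\epsilon)\le C\big(\bar T+\chi K\min\{\ell_0,\ \log(N\kappa E)\}\big),
\end{equation}
and the term containing $\chi$ can be dropped when all $\sigma_k=0$.
\end{corollary}

For negatively dependent devices we thus have $T^*(\epsilon)=\Theta(\bar T)$ in three cases: when gradients are exact, when $\chi=O(1)$, and for any $\chi$ once $\ell_0\ge\chi\log(N\kappa E)$. The means and standard deviations that \citet{ruan} report for their eight device traces give $\chi<1.2$.

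The rate shows how each feature of the participation affects training.
\begin{itemize}
\item Inactivity costs only a constant factor in the optimization term exactly when $q_k=\Omega(\sqrt{p_k}+\kappa^{-1/2})$ for all $k$. With equal weights and $\kappa\ge N$, about $\sqrt N$ active devices per round suffice.
\item The noise term depends only on the mean workloads $m_k$. Scheme C of \citet{ruan} has $\E[1/s^k]$ in place of $1/m_k$, which is larger for an always active device with a varying workload.
\item Positive correlation has a real cost. If all devices are active together with probability $q$, Theorem~\ref{thm:lower}(c) forces $\Omega(\sqrt\kappa\,\ell_0/q)$ rounds. This matches the last row of Table~\ref{tab} with $c_k=1$.
\end{itemize}

\subsection{Comparison with Earlier Accelerated Bounds}\label{ssec:compare}

We compare rounds per unit of $\log(1/\epsilon)$ in the setting of the earlier bounds, namely exact gradients and known probabilities. For equal weights and a uniformly sampled fraction $q$, we have $K=\Theta(1/q+\sqrt\kappa+\sqrt{\kappa/N}/q)$. The rate $1/q+\sqrt{\kappa/q}$ of accelerated local training is never of smaller order. It is larger by a factor of order $N^{1/4}$ when $q=N^{-1/2}$ and $\kappa\ge N$.

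Next consider independent devices with $q_k\le1/2$, and let $M=\max_kp_k/q_k$ and $q_{\min}=\min_kq_k$. If \emph{L-Katyusha} refreshes its full gradient with probability $\rho$, the bound of \citet{qian} is of order $1/\rho+\sqrt\kappa+\sqrt{\kappa M/\rho}$ iterations. Waiting for one refresh takes at least $1/q_{\min}$ rounds on average. So no choice of $\rho$ brings this bound below order
\[
\sqrt\kappa+1/q_{\min}+\sqrt{\kappa M/q_{\min}}
\]
rounds. This has the order of $K$ for equal weights, but not in general. Take $p_1=q_1=1/2$, let the other devices have equal weights and $q_k=N^{-1/2}$, and let $\kappa\ge N$. The display is then of order $N^{1/4}\sqrt\kappa$, whereas $K=\Theta(\sqrt\kappa)$.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have determined the minimax number of rounds for strongly convex federated learning with incomplete and inactive devices, when the devices are independent or negatively dependent and the target error is small. The results are theoretical, and we report no experiments. Our bounds do not match for every positively correlated law, and we do not know whether the $\chi$ term in \eqref{eq:minimax} is needed. We have also assumed a fixed set of devices and independent rounds. Optimal rates under temporal dependence, and under the arrivals and departures studied by \citet{ruan}, are left for future work.

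\begin{thebibliography}{99}
\small
\bibitem[Allen-Zhu(2017)]{katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In \emph{STOC}, 2017.
\bibitem[Arjevani and Shamir(2015)]{arjevani} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NeurIPS}, 2015.
\bibitem[Condat et~al.(2023)]{tamuna} L.~Condat, I.~Agarsk\'y, G.~Malinovsky, and P.~Richt\'arik. TAMUNA: Doubly accelerated distributed optimization under partial participation. arXiv:2302.09832, 2023.
\bibitem[Dai et~al.(2026)]{dai} S.~Dai, J.~Pan, and M.~Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.
\bibitem[Defazio et~al.(2014)]{saga} A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{NeurIPS}, 2014.
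\bibitem[Grudzie\'n et~al.(2023)]{grudzien} M.~Grudzie\'n, G.~Malinovsky, and P.~Richt\'arik. Improving accelerated federated learning with compression and importance sampling. arXiv:2306.03240, 2023.
\bibitem[Gu et~al.(2021)]{gu} X.~Gu, K.~Huang, J.~Zhang, and L.~Huang. Fast federated learning in the presence of arbitrary device unavailability. In \emph{NeurIPS}, 2021.
\bibitem[Jhunjhunwala et~al.(2022)]{fedvarp} D.~Jhunjhunwala, P.~Sharma, A.~Nagarkatti, and G.~Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. In \emph{UAI}, 2022.
\bibitem[Lan and Zhou(2018)]{lanzhou} G.~Lan and Y.~Zhou. Random gradient extrapolation for distributed and stochastic optimization. \emph{SIAM Journal on Optimization}, 28(4), 2018.
\bibitem[McMahan et~al.(2017)]{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.
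\bibitem[Nesterov(2004)]{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Neu and Bart\'ok(2013)]{neu} G.~Neu and G.~Bart\'ok. An efficient algorithm for learning with semi-bandit feedback. In \emph{ALT}, 2013.
\bibitem[Qian et~al.(2019)]{qian} X.~Qian, Z.~Qu, and P.~Richt\'arik. L-SVRG and L-Katyusha with arbitrary sampling. arXiv:1906.01481, 2019.
\bibitem[Rodio and Neglia(2024)]{rodio} A.~Rodio and G.~Neglia. FedStale: Leveraging stale client updates in federated learning. arXiv:2405.04171, 2024.
\bibitem[Ruan et~al.(2021)]{ruan} Y.~Ruan, X.~Zhang, S.-C.~Liang, and C.~Joe-Wong. Towards flexible device participation in federated learning. In \emph{AISTATS}, 2021. arXiv:2006.06954.
\bibitem[Stich(2019)]{stich} S.~U.~Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
\bibitem[Wang and Ji(2024)]{wangji} S.~Wang and M.~Ji. A lightweight method for tackling unknown participation statistics in federated averaging. In \emph{ICLR}, 2024.
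\bibitem[Woodworth and Srebro(2016)]{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem[Woodworth et~al.(2020)]{wps} B.~Woodworth, K.~K.~Patel, and N.~Srebro. Minibatch vs local SGD for heterogeneous distributed learning. In \emph{NeurIPS}, 2020.
\bibitem[Xiang et~al.(2026)]{xiang} M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. arXiv:2609.04763, 2026.
\bibitem[Ying et~al.(2025)]{ying} B.~Ying, Z.~Li, and H.~Yang. Exact and linear convergence for federated learning under arbitrary client participation is attainable. In \emph{NeurIPS}, 2025.
\bibitem[Zhou et~al.(2019)]{ssnm} K.~Zhou et~al. Direct acceleration of SAGA using sampled negative momentum. In \emph{AISTATS}, 2019. arXiv:1806.11048.
\end{thebibliography}

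\appendix
\section{Proof of Theorems and Corollaries}\label{app}

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection{Equivalent View}

Let $e_\tau=w_\tau-w^*$ and
\[
\phi_k(x)=f_k(x)-f_k(w^*)-\ip{\nabla f_k(w^*)}{x-w^*}.
\]
Each $\phi_k$ is convex, $L$-smooth and nonnegative, with $\phi_k(w^*)=0$. By \citet[Theorem 2.1.5]{nesterov}, for all $x$ and $z$,
\begin{equation}\label{eq:smooth}
\frac1{2L}\|\nabla f_k(x)-\nabla f_k(z)\|^2\le\phi_k(z)-\phi_k(x)-\ip{\nabla\phi_k(x)}{z-x}\le\frac L2\|z-x\|^2.
\end{equation}

By \eqref{eq:y}, the memory of a device is a mixture of its past queries. Let $P_0^k$ be the point mass at $w_0$. Let $P_{\tau+1}^k$ be the mixture of $P_\tau^k$ and the point mass at $x_\tau^k$ with weights $1-a_\tau^k$ and $a_\tau^k$. Let $\xi_\tau^k=g_\tau^k-\nabla f_k(x_\tau^k)$ for an active device, and $\xi_\tau^k=0$ otherwise. Then
\[
y_\tau^k=\int z\,dP_\tau^k(z),\qquad h_\tau^k=\int\nabla f_k\,dP_\tau^k+\bar\xi_\tau^k,\qquad\text{where }\bar\xi_{\tau+1}^k=(1-a_\tau^k)\bar\xi_\tau^k+a_\tau^k\xi_\tau^k.
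\]
Define
\[
Y_\tau^k=\int\phi_k\,dP_\tau^k,\qquad D_\tau^k=\nabla f_k(x_\tau^k)-\int\nabla f_k\,dP_\tau^k,\qquad\mathcal D_\tau=\sum_kp_k\beta_k\|D_\tau^k\|^2.
\]
The bracket in \eqref{eq:w} equals $\nabla f_k(x_\tau^k)+(\omega_\tau^k-1)(D_\tau^k-\bar\xi_\tau^k)+\omega_\tau^k\xi_\tau^k$. Since $\sum_kp_k\nabla f_k(w^*)=-\mu w^*$, the update becomes
\begin{equation}\label{eq:e}
e_{\tau+1}=(1-\eta_\tau)e_\tau-\frac{\eta_\tau}\mu(G_\tau+B_\tau+Z_\tau),
\end{equation}
where
\begin{gather*}
G_\tau=\sum_kp_k\nabla\phi_k(x_\tau^k),\qquad B_\tau=\sum_kp_k\delta_k(D_\tau^k-\bar\xi_\tau^k),\\
Z_\tau=\sum_kp_k(\omega_\tau^k-\E\omega^k)(D_\tau^k-\bar\xi_\tau^k)+\sum_kp_k\omega_\tau^k\xi_\tau^k.
\end{gather*}

Write $\E_\tau$ for the expectation given everything before round $\tau$. This past determines $x_\tau^k$, $D_\tau^k$, $\bar\xi_\tau^k$, $G_\tau$ and $B_\tau$, and it is independent of $(s_\tau,r_\tau)$. Given the past and $(s_\tau,r_\tau)$, the $\xi_\tau^k$ are independent and centered, with second moment at most $\sigma_k^2/s_\tau^k$ for active devices. In particular $\E_\tau Z_\tau=0$. All vectors above are square integrable, by induction on $\tau$. Finally, $\eta_\tau\le1/\gamma$ and \eqref{eq:gamma} give
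\begin{equation}\label{eq:eta}
\eta_\tau\le\beta_k/2\le1/2,\qquad2L\eta_\tau^2\le\mu/2\le\mu(1-\eta_\tau).
\end{equation}

\subsubsection{Key Lemmas}

\begin{lemma}\label{lem:memory}
For all $\tau$ and $k$ we have $\E\|\bar\xi_\tau^k\|^2\le\nu_k$, and $\E\ip{\bar\xi_\tau^j}{\bar\xi_\tau^k}=0$ for $j\ne k$.
\end{lemma}

\begin{proof}
Both claims hold for $\tau=0$. Suppose they hold for $\tau$. The cross terms that contain a fresh noise vector have mean zero. Using $(1-a)^2\le1-a$ on $[0,1]$,
\[
\E\|\bar\xi_{\tau+1}^k\|^2\le\E(1-a^k)^2\,\nu_k+\sigma_k^2\,\E\frac{(a^k)^2}{s^k}\le(1-\pi_k)\nu_k+\pi_k\nu_k=\nu_k.
\]
Likewise, $\E\ip{\bar\xi_{\tau+1}^j}{\bar\xi_{\tau+1}^k}=\E[(1-a^j)(1-a^k)]\,\E\ip{\bar\xi_\tau^j}{\bar\xi_\tau^k}=0$.
\end{proof}

\begin{lemma}\label{lem:error}
$\E\|Z_\tau\|^2\le2\Lambda\,\E\mathcal D_\tau+12V$ and $\E\|B_\tau\|^2\le2\Lambda_b\,\E\mathcal D_\tau+2W$.
\end{lemma}

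\begin{proof}
Put $\tilde\omega^k=\omega_\tau^k-\E\omega^k$. By the definition of $\Lambda$,
\[
\E_\tau\Big\|\sum_kp_k\tilde\omega^kD_\tau^k\Big\|^2=\sum_{j,k}\Sigma_{jk}\ip{\sqrt{p_j\beta_j}\,D_\tau^j}{\sqrt{p_k\beta_k}\,D_\tau^k}\le\Lambda\mathcal D_\tau.
\]
Next, $\Var(\omega^k)\le\E(r^k)^2\,\E(a^k)^2\le4/\pi_k$. Lemma~\ref{lem:memory} therefore gives
\[
\E\Big\|\sum_kp_k\tilde\omega^k\bar\xi_\tau^k\Big\|^2=\sum_kp_k^2\Var(\omega^k)\,\E\|\bar\xi_\tau^k\|^2\le4V.
\]
For the fresh noise,
\[
\E\Big\|\sum_kp_k\omega_\tau^k\xi_\tau^k\Big\|^2\le\sum_kp_k^2\,\frac{4\sigma_k^2}{\pi_k^2}\,\E\frac{(a^k)^2}{s^k}\le4V.
\]
The two sums that define $Z_\tau$ are orthogonal in expectation. Applying $\|v-v'\|^2\le2\|v\|^2+2\|v'\|^2$ to the first sum proves the bound on $Z_\tau$. We split $B_\tau$ in the same way. Cauchy--Schwarz gives $\|\sum_kp_k\delta_kD_\tau^k\|^2\le\Lambda_b\mathcal D_\tau$, and Lemma~\ref{lem:memory} gives $\E\|\sum_kp_k\delta_k\bar\xi_\tau^k\|^2\le W$.
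\end{proof}

The next lemma is where the separate query points are used. It lets each device offset the staleness $D_\tau^k$ of its own memory, on its own time scale $1/\beta_k$.

\begin{lemma}\label{lem:device}
Let $\Phi_\tau^k=\phi_k(u_\tau^k)+(\beta_k/\pi_k)Y_\tau^k$. Then
\[
\E_\tau\Phi_{\tau+1}^k\le(1-\eta_\tau)\Phi_\tau^k-\frac{\beta_k}{4L}\|D_\tau^k\|^2+2\eta_\tau\E_\tau\ip{\nabla\phi_k(x_\tau^k)}{e_{\tau+1}}+2L\eta_\tau^2\,\E_\tau\|e_{\tau+1}-e_\tau\|^2.
\]
\end{lemma}

\begin{proof}
We omit $k$ and $\tau$, and mark the next round by $+$. By \eqref{eq:x},
\[
2\eta e=2\eta(x-w^*)+(1-\eta)(x-u)+(\beta-\eta)(x-y).
\]
Convexity gives $\ip{\nabla\phi(x)}{x-w^*}\ge\phi(x)$ and $\ip{\nabla\phi(x)}{x-u}\ge\phi(x)-\phi(u)$. Integrating the left inequality in \eqref{eq:smooth} over $z\sim P$ and using Jensen's inequality gives
\[
\ip{\nabla\phi(x)}{x-y}\ge\phi(x)-Y+\frac1{2L}\|D\|^2.
\]
Since $\beta-\eta\ge\beta/2$, these three bounds yield
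\begin{equation}\label{eq:couple}
(1+\beta)\phi(x)\le(1-\eta)\phi(u)+(\beta-\eta)Y-\frac\beta{4L}\|D\|^2+2\eta\ip{\nabla\phi(x)}e.
\end{equation}
By \eqref{eq:u} and the right inequality in \eqref{eq:smooth},
\[
\phi(u^+)\le\phi(x)+2\eta\ip{\nabla\phi(x)}{e^+-e}+2L\eta^2\|e^+-e\|^2.
\]
Also $\E_\tau Y^+=(1-\pi)Y+\pi\phi(x)$. Hence
\[
\E_\tau\Phi^+\le(1+\beta)\phi(x)+\Big(\frac\beta\pi-\beta\Big)Y+2\eta\,\E_\tau\ip{\nabla\phi(x)}{e^+-e}+2L\eta^2\,\E_\tau\|e^+-e\|^2.
\]
Now insert \eqref{eq:couple}. The coefficient of $Y\ge0$ becomes $\beta/\pi-\eta$, which is at most $(1-\eta)\beta/\pi$ because $\beta\le\pi$.
\end{proof}

\subsubsection{Bounding One Round}

Define $\Psi_\tau=\mu\|e_\tau\|^2+\sum_kp_k\Phi_\tau^k$ and write $\eta=\eta_\tau$. By \eqref{eq:e},
\begin{align*}
2\eta\ip{G_\tau+B_\tau+Z_\tau}{e_{\tau+1}}&=2\mu\ip{(1-\eta)e_\tau-e_{\tau+1}}{e_{\tau+1}}\\
&=\mu(1-\eta)\|e_\tau\|^2-\mu(1+\eta)\|e_{\tau+1}\|^2-\mu(1-\eta)\|e_{\tau+1}-e_\tau\|^2.
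\end{align*}
From \eqref{eq:e} and $\E_\tau Z_\tau=0$, and from Young's inequality,
\[
-2\eta\,\E_\tau\ip{Z_\tau}{e_{\tau+1}}=\frac{2\eta^2}\mu\E_\tau\|Z_\tau\|^2,\qquad-2\eta\ip{B_\tau}{e_{\tau+1}}\le\mu\eta\|e_{\tau+1}\|^2+\frac\eta\mu\|B_\tau\|^2.
\]
Sum Lemma~\ref{lem:device} with weights $p_k$, and use these relations to eliminate $2\eta\ip{G_\tau}{e_{\tau+1}}$. The coefficient of $\|e_{\tau+1}-e_\tau\|^2$ is then $2L\eta^2-\mu(1-\eta)$, which is nonpositive by \eqref{eq:eta}. We obtain
\[
\E\Psi_{\tau+1}\le(1-\eta)\E\Psi_\tau-\frac{\E\mathcal D_\tau}{4L}+\frac{2\eta^2}\mu\E\|Z_\tau\|^2+\frac\eta\mu\E\|B_\tau\|^2.
\]
Apply Lemma~\ref{lem:error}. By \eqref{eq:gamma}, the coefficient of $\E\mathcal D_\tau$ is
\[
\frac1L\Big(-\frac14+4\eta^2\kappa\Lambda+2\eta\kappa\Lambda_b\Big)\le\frac1L\Big(-\frac14+\frac19+\frac18\Big)<0.
\]
Therefore
\begin{equation}\label{eq:rec}
\E\Psi_{\tau+1}\le(1-\eta_\tau)\E\Psi_\tau+\frac{24\eta_\tau^2V}\mu+\frac{2\eta_\tau W}\mu.
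\end{equation}

\subsubsection{Bounding $\|w_T-w^*\|^2$}

The learning rate is first constant and then decreasing, as in \citet{stich}. It satisfies $1/\eta_{\tau+1}\le1/\eta_\tau+1/2$, so $\eta_\tau(1-\eta_\tau/2)\le\eta_{\tau+1}$. Induction on \eqref{eq:rec} then gives
\[
\E\Psi_\tau\le\Psi_0\prod_{t<\tau}(1-\eta_t)+\frac{48\eta_\tau V}\mu+\frac{2W}\mu.
\]
At least $T/2$ of the rounds $t<T$ have $\eta_t=1/\gamma$, and $\eta_T\le4/T$. Moreover,
\[
\Psi_0\le\mu\|e_0\|^2+2\sum_kp_k\phi_k(w_0)=2(F(w_0)-F(w^*)).
\]
Since $\Psi_T\ge\mu\|e_T\|^2$, this proves \eqref{eq:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By translation we may take $w_0=0$.

\subsubsection{Part (a)}

Assume $V_*>0$, since otherwise there is nothing to prove. Let
\[
\rho^2=\min\Big\{\frac{V_*}{4\mu^2T},\ \frac{2\Delta}\mu\Big\},\qquad\theta_k=\frac{\rho\,p_k\sigma_k^2}{m_kV_*}.
\]
Consider the two one-dimensional instances $F_k^\pm(x)=\frac\mu2(x\mp\theta_k)^2$, with Gaussian gradient noise of variance $\sigma_k^2$. Their minimizers are $\pm\rho$, and their initial gap is $\mu\rho^2/2\le\Delta$.

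One query to device $k$ contributes $2\mu^2\theta_k^2/\sigma_k^2$ to the Kullback--Leibler divergence between the two transcripts, and nothing if $\sigma_k=0$. The device makes at most $Tm_k$ queries in expectation. By the chain rule, the divergence is at most $2T\mu^2\rho^2/V_*\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Since $(\hat w-\rho)^2+(\hat w+\rho)^2\ge2\rho^2$, the average of the two mean squared errors is at least $\rho^2/2$.

\subsubsection{Part (b)}

Let $\rho^2=2\Delta/\mu$. Take exact gradients, $F_k^\pm(x)=\frac\mu2(x\mp\rho/p_k)^2$, and $F_j(x)=\frac\mu2x^2$ for $j\ne k$. The minimizers are $\pm\rho$ and the initial gap is $\Delta$. With probability $(1-q_k)^T$, device $k$ is never active. The output is then the same for both signs, so its average squared error is at least $\rho^2$.

\subsubsection{Part (c)}

\paragraph{The instance.}
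Let $\lambda=(L-\mu)p(A)$, and let $\zeta\in(0,1)$ solve $\lambda(1-\zeta)^2=2\mu\zeta$. Then
\begin{equation}\label{eq:zeta}
\log\frac1\zeta\le\zeta^{-1/2}-\zeta^{1/2}=\sqrt{\frac2{(\kappa-1)p(A)}}.
\end{equation}
Let $v_1,\dots,v_n\in\mathbb R^d$ be orthonormal. The parameters $n,b,R,\theta$ are chosen below. For $1\le i<n$, call the constraint $|\ip z{v_i-v_{i+1}}|\le\theta$ \emph{link $i$}. Let $C_1$ be the set of $z$ with $\|z\|\le R$ that satisfy all odd links, and define $C_0$ in the same way with the even links. Put
\[
F_k(x)=\frac\mu2\|x\|^2-b\ip{v_1}x+
\begin{cases}
\dfrac{\lambda}{2p(A)}\dist(x,C_1)^2,&k\in A,\\[2ex]
\dfrac{\lambda}{2(1-p(A))}\dist(x,C_0)^2,&k\notin A.
\end{cases}
\]
For a closed convex set $C$, the function $\frac12\dist(\cdot,C)^2$ is convex. Its gradient is $x-\Pi_C(x)$, where $\Pi_C$ is the projection, and this gradient is $1$-Lipschitz. Since $p(A)\le1/2$, Assumption~\ref{as:f} holds. Gradients are returned exactly. The global objective is
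\[
F(x)=\frac\mu2\|x\|^2-b\ip{v_1}x+\frac\lambda2\big(\dist(x,C_0)^2+\dist(x,C_1)^2\big).
\]
It is invariant under reflection in the span of the $v_i$, so $w^*=\sum_ix_i^*v_i$. The coordinates $x_i^*$ and the gap $F(0)-F(w^*)$ depend neither on $d$ nor on the choice of the $v_i$.

\paragraph{The minimizer.}
We claim that $n>2T+1$ and $b,R,\theta>0$ can be chosen so that
\begin{equation}\label{eq:tail}
F(0)-F(w^*)=\Delta,\qquad\sum_{i>j}(x_i^*)^2\ge\frac\Delta\mu\zeta^{2j}\quad\text{for }1\le j\le2T+1.
\end{equation}
Work in the span, with coordinates $x_i=\ip x{v_i}$, and first let $\theta=0$. Each of $C_0,C_1$ is then the intersection of the ball with a subspace. The vectors $(v_i-v_{i+1})/\sqrt2$ of one parity are orthonormal, and projection onto a subspace does not increase the norm. Hence
\[
F(x)\ge Q(x):=\frac\mu2\sum_{i\le n}x_i^2-bx_1+\frac\lambda4\sum_{i<n}(x_i-x_{i+1})^2,
\]
with equality when $\|x\|\le R$.

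Let $x_i^\circ=\zeta^{i-1}+\zeta^{2n-i}$ for $1\le i\le n$, and take $b=\mu\sum_ix_i^\circ$ and $R=\|x^\circ\|$. The same formula at $i=n+1$ gives $x_{n+1}^\circ=x_n^\circ$, and the choice of $\zeta$ gives
\[
\partial_iQ(x^\circ)=\mu x_i^\circ+\frac\lambda2(2x_i^\circ-x_{i-1}^\circ-x_{i+1}^\circ)=0\qquad(2\le i\le n).
\]
All $n$ partial derivatives sum to $\mu\sum_ix_i^\circ-b=0$, so the first one vanishes too. Thus $x^\circ$ minimizes both $Q$ and $F$, and the gap is $bx_1^\circ/2$. As $n\to\infty$, the gap tends to $\mu/(2(1-\zeta))$ and $\sum_{i>j}(x_i^\circ)^2$ tends to $\zeta^{2j}/(1-\zeta^2)$. Since $2/(1+\zeta)>1$, for large $n$ we have
\begin{equation}\label{eq:strict}
\frac{\mu\sum_{i>j}(x_i^*)^2}{F(0)-F(w^*)}>\zeta^{2j}\qquad(1\le j\le2T+1).
\end{equation}

Fix such an $n$. For $\theta>0$, the sets $C_0,C_1$ lie within Hausdorff distance $\theta\sqrt n$ of those for $\theta=0$. So $F$ converges uniformly on bounded sets as $\theta\downarrow0$. By strong convexity, its minimizer and minimum converge as well. Hence \eqref{eq:strict} also holds for some $\theta>0$. Finally, multiplying $b,R,\theta$ by a common factor multiplies $w^*$ by that factor and the gap by its square. A suitable factor gives \eqref{eq:tail}.

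\paragraph{What the algorithm can learn.}
Let $d>n$ and draw $(v_1,\dots,v_n)$ uniformly among orthonormal frames. Condition on the participation sequence and on the algorithm's random seed. Let $J_\tau$ be the number of rounds before $\tau$ in which some device of $A$ is active. Define an auxiliary run in which the answers of round $\tau$ are computed after deleting all links $i\ge2J_\tau+2$ from $C_0$ and $C_1$.

We show by induction that, in the auxiliary run, everything observed before round $\tau$ is a function of $v_1,\dots,v_{2J_\tau+1}$. Suppose this holds for $\tau$.
\begin{itemize}
\item A device outside $A$ retains only even links $i\le2J_\tau$. Its queries, projections and answers in round $\tau$ are functions of $v_1,\dots,v_{2J_\tau+1}$. Its deleted links have $i\ge2J_\tau+2$.
\item A device in $A$ retains only odd links $i\le2J_\tau+1$. Its queries, projections and answers are functions of $v_1,\dots,v_{2J_\tau+2}$. Its deleted links have $i\ge2J_\tau+3$. If such a device is active, then $J_{\tau+1}=J_\tau+1$.
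\end{itemize}
This completes the induction.

It also shows the following. If $z$ is a projection computed for some query in the auxiliary run, and $i$ is a link deleted from the set in question, then $z$ is a function of $v_1,\dots,v_{i-1}$. Given these vectors, $(v_i-v_{i+1})/\sqrt2$ is a uniform unit vector in a space of dimension at least $d-n$. We have $\|z\|\le R$ however large the query is, so $\E\ip z{v_i-v_{i+1}}^2\le2R^2/(d-n)$. There are at most $NET$ queries. By Markov's inequality and a union bound, every projection satisfies all of its deleted links, except with probability at most
\[
\alpha_d=\frac{2NETnR^2}{\theta^2(d-n)}.
\]
A projection onto a larger set that lands in the smaller set is also the projection onto the smaller set. Outside the exceptional event, the true run and the auxiliary run therefore coincide, query by query.

\paragraph{The error.}
Let $j=2J_T+1$ and $t=\sum_{i>j}x_i^*v_i$. The auxiliary output $\hat w'$ is a function of $v_1,\dots,v_j$. Let $v$ be the unit vector in the direction of $\hat w'-\sum_{i\le j}x_i^*v_i$, with $v=v_1$ if this difference is zero. Then
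\[
\|\hat w'-w^*\|^2\ge\|t\|^2-\ip tv^2,\qquad\E\ip tv^2\le\frac{\|t\|^2}{d-n}.
\]
So the true output has conditional mean squared error at least $\big(1-\alpha_d-\frac1{d-n}\big)\|t\|^2$. Now average over the seed and the participation. By \eqref{eq:tail}, Jensen's inequality and $\E J_T=q(A)T$, for large $d$ some frame satisfies
\[
\E\|\hat w-w^*\|^2\ge\Big(1-\alpha_d-\frac1{d-n}\Big)\frac\Delta\mu\,\zeta^{2+4q(A)T}.
\]
The prefactor does not depend on the algorithm and tends to one as $d\to\infty$. Together with \eqref{eq:zeta}, this proves (c). \qed

\subsection{Proof of Corollary~\ref{cor:schemes}}

Throughout, $\gamma\ge24K'$ and $\ell\ge1$. By strong convexity, an aborted run has squared error at most $2(F(w_0)-F(w^*))/\mu$.

\subsubsection{Scheme I}

If device $k$ delivers fewer than $c_k$ gradients, then its warm-up fractions $a^k$ sum to less than one. Since $e^{-a}\le1-a/2$ on $[0,1]$, this has probability at most
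\[
e\,(\E e^{-a^k})^T\le e^{1-\pi_kT/2}\le e^{1-24\ell}\le e^{-\ell}.
\]
Condition on a warm-up participation pattern that causes no abort. The initial errors are then independent and centered, with second moments at most $\sigma_k^2/c_k$. Since $(a^k)^2/s^k\le a^k/c_k$, we may take $\nu_k=\sigma_k^2/c_k$. Thus Assumption~\ref{as:par} holds, $V=V_c$, and $\Lambda_b=W=0$.

The matrix $\Sigma$ is positive semidefinite with $\Sigma_{kk}\le p_k/\pi_k^2$. Its trace gives $\Lambda\le\sum_kp_k/\pi_k^2$ for arbitrary devices. For negatively dependent devices, its off-diagonal entries are nonpositive. Writing $|z|$ for the entrywise absolute value of $z\in\mathbb R^N$, we then have
\[
z^\top\Sigma z\le z^\top\Sigma z+|z|^\top\Sigma|z|\le2\sum_k\Sigma_{kk}z_k^2,
\]
so $\Lambda\le2\max_kp_k/\pi_k^2$. In both cases $\gamma\ge24K'$ implies \eqref{eq:gamma}. Adding the contribution of aborts to \eqref{eq:upper} gives
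\begin{equation}\label{eq:schemeI}
\E\|\hat w-w^*\|^2\le\frac{4N(F(w_0)-F(w^*))}\mu e^{-\ell}+\frac{192V_c}{\mu^2T}.
\end{equation}
This holds for any $\ell\ge1$ and $T\ge48K'\ell$. With the values in the corollary, each term is at most $\epsilon/2$.

\subsubsection{Scheme II}

Consider an ideal run in which the warm-up is continued forever, independently of the training rounds, so that it never aborts. The gaps of device $k$ are i.i.d.\ geometric, with mean $1/q_k$ and second moment at most $2/q_k^2$. They are independent across devices. They are also independent of the workloads and samples in the active warm-up rounds, and hence of $h_0$.

Given the training participation, distinct active pairs $(\tau,k)$ receive distinct gaps. Assign fresh independent geometric gains to the inactive pairs, which does not affect the run. The $r_\tau^k$ are then independent geometric variables, independent of the training participation, the samples and $h_0$. It follows that $\delta_k=0$, that $\Sigma$ is diagonal, and that $\Var(\omega^k)\le2/q_k$. We may take $\nu_k=\sigma_k^2\,\E[1/s^k\mid s^k\ge1]$, which gives $V=V'$.

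Since $\gamma\ge24K$, we have $2/\gamma\le\beta_k\le q_k=\pi_k$ and
\[
\Lambda\le\max_k\frac{2p_k}{q_k\beta_k}\le\max_k\frac{2p_k}{\beta_k^2}\le\frac{2\gamma^2}{81\kappa}\le\frac{\gamma^2}{36\kappa}.
\]
So Theorem~\ref{thm:upper} applies to the ideal run.

The actual run equals the ideal one unless it aborts. Let $X_k\sim\mathrm{Bin}(4T,q_k)$ and $X_k'\sim\mathrm{Bin}(T,q_k)$ count the active rounds of device $k$ in the warm-up and in training. An abort requires $X_k\le X_k'$ for some $k$, and
\[
\Prb(X_k\le X_k')\le\E\,2^{X_k'-X_k}=(1+q_k)^T(1-q_k/2)^{4T}\le e^{-q_kT}\le e^{-\ell}.
\]
Hence \eqref{eq:schemeI} holds with $V'$ in place of $V_c$, and the claim follows.

\subsubsection{Scheme III}

Let $S=\sum_kp_k/\pi_k^2\ge1$ and $t_k=\sqrt{3\ell/(T\pi_k)}\le1/4$. Let $\mathcal G$ be the event that $|\hat\pi_k/\pi_k-1|\le t_k$ for all $k$. The Chernoff bound for i.i.d.\ variables in $[0,1]$ states that $\Prb(|\hat\pi_k/\pi_k-1|>t)\le2e^{-T\pi_kt^2/3}$ for $0<t\le1$. Thus $\Prb(\mathcal G^c)\le2Ne^{-\ell}$.

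Condition on a warm-up participation pattern in $\mathcal G$. There is no abort, because $T\hat\pi_k\ge1$. We also have
\[
\pi_k/4\le\beta_k\le\pi_k,\qquad r^k\le2/\pi_k,\qquad|\delta_k|\le2|\hat\pi_k/\pi_k-1|\le2t_k.
\]
So Assumption~\ref{as:par} holds, with $\nu_k=\sigma_k^2/c_k$ and $V=V_c$ as in Scheme I. Moreover,
\[
\Lambda\le\operatorname{tr}\Sigma\le16S,\qquad\Lambda_b\le\frac{48\ell S}T=\frac{24S}\gamma.
\]
Since $\gamma\ge24\sqrt{\kappa S}$ and $\gamma\ge24/\pi_k$ for all $k$, condition \eqref{eq:gamma} holds.

It remains to average over the warm-up. We have $\E[\delta_k^2\mathbf 1_{\mathcal G}]\le4\Var(\hat\pi_k)/\pi_k^2\le4/(T\pi_k)$, so $\E[W\mathbf 1_{\mathcal G}]\le4V_c/T$. The ball onto which the output is projected contains $w^*$. The projection therefore does not increase the error, and it keeps the squared error at most $8\Delta/\mu$ on $\mathcal G^c$. Altogether,
\[
\E\|\hat w-w^*\|^2\le\frac{18N\Delta}\mu e^{-\ell}+\frac{200V_c}{\mu^2T}\le\epsilon.
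\]
This completes the proof of the corollary. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

The hypotheses give $N\ge2$, $\ell_0\ge\log72>4$ and $\ell\le2\ell_0$.

\subsubsection{Lower Bound}

Suppose $\mathcal R(T)\le\epsilon$. Since $\epsilon<\Delta/\mu$, Theorem~\ref{thm:lower}(a) gives $V_*/(\mu^2\epsilon)\le8T$.

Put $z_A=\sqrt{(\kappa-1)p(A)/2}$. As $\kappa\ge9$, we have $z_A\ge\frac23\sqrt{\kappa p(A)}$. If $p(A)\le1/2$ and $z_A\ge1$, part (c) gives $2+4q(A)T\ge z_A\ell_0$, and hence
\begin{equation}\label{eq:TA}
T\ge\frac{z_A\ell_0}{8q(A)}.
\end{equation}
There is a set with $1/4\le p(A)\le1/2$. Either a single device has weight at least $1/4$, or we add devices until the total first reaches $1/4$. For this set $z_A\ge\sqrt\kappa/3\ge1$, so $\sqrt\kappa\,\ell_0\le24T$.

Now fix $k$ and write $K_k=(1+\sqrt{\kappa p_k})/q_k$. There are three cases.
\begin{itemize}
\item If $z_{\{k\}}\ge1$, then $1+\sqrt{\kappa p_k}\le\frac52z_{\{k\}}$, and \eqref{eq:TA} gives $K_k\ell_0\le20T$.
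\item If $z_{\{k\}}<1$ and $q_k\le1/2$, then $K_k\le5/(2q_k)$. Part (b) and $1-q_k\ge e^{-2q_k}$ give $\ell_0\le2q_kT$, so $K_k\ell_0\le5T$.
\item If $z_{\{k\}}<1$ and $q_k>1/2$, then $K_k\le5\le\frac53\sqrt\kappa$, so $K_k\ell_0\le40T$.
\end{itemize}
Adding the bounds on the three terms of $\bar T$ gives $\bar T\le(24+40+8)T=72T$.

\subsubsection{Upper Bound}

We use Scheme I with two choices of caps. The caps $c_k=1$ give $K'=K$, which settles the case of exact gradients. They also give $V_c\le EV_*$, because $m_k\le Eq_k$.

The second choice is $c_k=\E(s^k)^2/m_k\in[1,E]$. From $\min\{s,c\}\ge s-s^2/(4c)$ we get $\E\min\{s^k,c_k\}\ge\frac34m_k$. Therefore
\[
V_c\le\tfrac43V_*,\qquad\pi_k\ge\frac{3m_k}{4c_k}\ge\frac{3q_k}{4\chi},\qquad K'\le\tfrac43\chi K.
\]
Corollary~\ref{cor:schemes} now gives $T^*(\epsilon)=O(\bar T+\chi K\ell_0)$.

For the other term in the minimum, run the two choices one after the other. First use $c_k=1$ and $T=\lceil\max\{48K\ell,\,400V_*/(\mu^2\epsilon)\}\rceil=O(\bar T)$. By \eqref{eq:schemeI}, the output $w'$ has mean squared error at most $E\epsilon$. By smoothness, $\E[F(w')-F(w^*)]\le LE\epsilon/2$. Then restart from $w'$ with the second choice of caps and with $\ell$ replaced by $\log(4N\kappa E)$. Apply \eqref{eq:schemeI} conditionally on $w'$ and take expectations. The first term is at most $\epsilon/2$, and
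\[
O\Big(\chi K\log(N\kappa E)+\frac{V_*}{\mu^2\epsilon}\Big)
\]
rounds suffice to meet the condition of \eqref{eq:schemeI} and to make the second term at most $\epsilon/2$. This proves \eqref{eq:minimax}. \qed

\end{document}
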